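# Deep multilevel models, Gibbs samplers and missing information

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the Gibbs sampler scales with the depth of a nested hierarchical model, without assuming conjugacy or convexity. Our models have bounded branching, known transition densities that are bounded above and below, and an arbitrary likelihood. The data are generated from the model. For a homogeneous hierarchy with $n$ leaves, we compare the information about the root carried by the data with that carried by a deep layer of latent variables. If the two have the same limit, then with high probability the sampler mixes in $n^{o(1)}$ sweeps from every starting point. This always happens when the last layer is observed, however strong the dependence between layers. The condition is also necessary, except for countably many values of a dependence parameter. For generic kernels on a finite state space, and almost every value of that parameter, the mixing time is either polylogarithmic in $n$ or at least a power of $n$, and the same condition decides which. These results follow from bounds that apply to non-symmetric trees as well.

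## 1 Introduction

A familiar rule of Bayesian computation says that the Gibbs sampler for a hierarchical model, in its centred parametrization, works well when the data are informative about the latent variables. For Gaussian models with two levels the rule is a theorem (Gelfand et al., 1995; Roberts and Sahu, 1997; Papaspiliopoulos et al., 2007). Zanella and Roberts (2017) treat Gaussian hierarchies of any depth through a multigrid decomposition. They observe that the sampler scales better with the width of a hierarchy than with its height, and they name the passage beyond Gaussian distributions as an important goal. Later work covers non-Gaussian models with two levels (Ascolani and Zanella, 2024) and log-concave targets (Ascolani et al., 2024).

Here we consider deep hierarchies with a general state space and no convexity. The sampler can then be slow for the prior, and also for particular datasets, so we ask how it behaves for data generated from the model. We assume that the branching is bounded and that the transition densities are known and bounded above and below. Examples are hidden Markov trees with positive transition matrices, and hierarchies on a compact space with a positive continuous transition density. Gaussian kernels on the real line are not covered.

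For homogeneous models of this kind we turn the rule into a criterion. The sampler mixes in $n^{o(1)}$ sweeps if the data are asymptotically as informative about the root as a deep latent layer. Outside a countable set of parameter values, the converse also holds. In particular, observing the last layer always gives mixing in $n^{o(1)}$ sweeps, even when the prior requires a power of $n$.

The closest earlier work concerns Glauber dynamics on trees, with no data or with special boundary conditions.

- Berger et al. (2005) prove polynomial upper bounds and show that bounded relaxation time implies non-reconstruction. They locate the onset of slow mixing for the Ising model, whose critical case is treated by Ding et al. (2010).
- Martinelli et al. (2004) derive fast mixing from a decay of correlations that holds at every node, and verify it for the Ising model with constant boundary. See Blanca et al. (2023) and Chen et al. (2026) for Potts models.
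- Sly and Zhang (2017) prove mixing in $O(\log n)$ sweeps without data, for reversible finite kernels that are non-reconstructible and strictly below the Kesten–Stigum bound. In that case their bound is sharper than ours, and it allows some hard constraints.
- Tetali et al. (2012) and Restrepo et al. (2014) obtain polynomial lower bounds for colourings and independent sets by analysing particular reconstruction algorithms.

To our knowledge, neither the upper bounds for typical data nor the lower bound for general kernels proved below were known. The main difficulty is that correlations in the posterior decay only on average over the data. Atypical nodes occur throughout a typical dataset, and a mixing time from the worst starting point is sensitive to all of them.

We measure convergence in total variation. If $\Gamma$ is the transition kernel of one sweep and $\pi$ is the posterior, then
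$$t_{\rm mix}=\min\Big\{N\ge1:\ \sup_x\|\Gamma^N(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.$$
After $m\,t_{\rm mix}$ sweeps the distance is at most $2^{-m}$. The mixing time is a function of the data, and probability statements about it refer to their marginal law under the model.

### 1.1 Paper overview and structure

Section 2 introduces the symmetric model and an example. Section 3 states the criterion and its consequences. Section 4 gives the underlying bounds for non-symmetric models, and Section 5 lists open questions. All proofs are in the supplementary material that follows the references.

## 2 Symmetric hierarchical models

Let $T$ be a tree with root $o$. We write $pa(t)$ for the parent of a node $t$, $T_t$ for the subtree rooted at $t$, and $L_r(t)$ for the descendants of $t$ at distance $r$. We set $L_r=L_r(o)$ and $X_A=(X_t)_{t\in A}$. State spaces are standard Borel, and likelihoods are densities with respect to $\sigma$-finite measures.

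**Model S (Symmetric hierarchical model).** Let $P$ be a Markov kernel on $\mathcal X$ with stationary law $\nu$. Suppose that $P$ has a density $p$ with respect to $\nu$ satisfying $\sup p\le\kappa\inf p$ for some $\kappa<\infty$. For $\theta\in(0,1]$ set
$$P_\theta(x,\cdot)=\theta P(x,\cdot)+(1-\theta)\nu .$$
Let $T$ be the complete $b$-ary tree of height $k$, where $b\ge2$, with $n=b^k$ leaves. Suppose that
$$X_o\sim\nu,\qquad X_t\mid X_{pa(t)}\sim P_\theta(X_{pa(t)},\cdot)\quad(t\ne o),\qquad Y_t\mid X_t\sim g(\cdot\mid X_t)\quad(t\in L_k),$$
where the draws are conditionally independent and $g$ is any likelihood.

We keep $(b,P,\theta,g)$ fixed and let $k\to\infty$. Since $P_1=P$, the parameter $\theta$ imposes no restriction. It gives a meaning to statements about almost all kernels.

**Sampler GS.** Initialize $X_T$ arbitrarily. In each sweep, for $d=0,\dots,k$, draw every $X_t$ with $t\in L_d$ from its full conditional distribution under $\pi=\mathcal L(X_T\mid Y)$.

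This is the centred level-by-level sampler of Zanella and Roberts (2017, Section 7). One sweep consists of fewer than $2n$ single-site updates.

### 2.1 Illustrative example

Take $\mathcal X=\{-1,1\}$ and let each node agree with its parent with probability $(1+\varrho)/2$, where $\varrho<1$ and $b\varrho^2>1$. Without data the sampler needs a power of $n$ sweeps (Berger et al., 2005; see also Corollary 2).

Now let $b$ be even and observe $b$ further children of each leaf. If each leaf has equally many children of each sign, the likelihood is constant and the posterior equals the prior. So no good bound can hold for all datasets. The same balanced pattern also appears, on subtrees of unbounded height, in typical datasets.

We shall see that typical data nevertheless give $t_{\rm mix}=n^{o(1)}$. In this example that remains true under arbitrarily heavy observation noise, provided the observations carry some information. With many states in place of two it can fail.

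## 3 Missing information and mixing for symmetric models

Let $I(\cdot\,;\cdot)$ denote mutual information. For $k\ge1$ define
$$\mathcal I_k(\theta)=I(X_o;X_{L_k}),\qquad \mathcal J_k=I(X_o;Y),\qquad \mathcal I(\theta)=\lim_{k\to\infty}\mathcal I_k(\theta).$$
By data processing, $\mathcal I_k$ is non-increasing in $k$ and $\mathcal J_k\le\mathcal I_k$. The difference $\mathcal I_k-\mathcal J_k$ is the information about the root that is missing from the data. The function $\mathcal I$ is non-decreasing, by (14) below, and we write $\mathcal I(\theta-)$ for its left limit.

**Theorem 1 (Information criterion).** *Consider Sampler GS for Model S.*

*(a) If $\mathcal J_k\to\mathcal I(\theta)$, then $\mathbb P(t_{\rm mix}\le n^\varepsilon)\to1$ for every $\varepsilon>0$.*

*(b) If $\limsup_k\mathcal J_k<\mathcal I(\theta-)$, then $\mathbb P(t_{\rm mix}\ge n^c)\to1$ for some $c>0$. If only $\liminf_k\mathcal J_k<\mathcal I(\theta-)$, the same holds along a subsequence.*

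*Consequently, for all $\theta$ outside a countable set depending only on $(b,P)$, and for every likelihood, $t_{\rm mix}=n^{o(1)}$ in probability if and only if $\mathcal J_k\to\mathcal I(\theta)$.*

The criterion is purely statistical, and in two cases it needs no calculation. First suppose that the data form one more layer of the hierarchy, so that $Y_t$ consists of $b$ independent draws from $P_\theta(X_t,\cdot)$. Then $\mathcal J_k=\mathcal I_{k+1}(\theta)$.

**Corollary 1 (Last layer observed).** *In Model S with the last layer observed, $t_{\rm mix}=n^{o(1)}$ in probability, for every $b$, $P$ and $\theta$.*

The total cost is therefore $n^{1+o(1)}$ single-site updates. There is no restriction on the size of $\kappa$, and critical parameter values are included.

At the other extreme there are no data and $\mathcal J_k=0$. Let $\theta_c=\inf\{\theta:\mathcal I(\theta)>0\}$ be the reconstruction threshold.

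**Corollary 2 (No data).** *In Model S with a constant likelihood, $t_{\rm mix}=n^{o(1)}$ whenever $\mathcal I(\theta)=0$. If $\theta>\theta_c$, then $t_{\rm mix}\ge n^c$ for some $c>0$ and all large $k$.*

Thus polynomial slowdown of the prior begins exactly at the reconstruction threshold, including for kernels whose threshold is not known explicitly.

### 3.1 A dichotomy for finite state spaces

Let $\mathcal X$ be finite. A partition of $\mathcal X$ is *lumpable* if $P$ preserves the space of functions that are constant on its cells. A *symmetry* of $P$ is a permutation $\gamma$ with $P(\gamma x,\gamma x')=P(x,x')$ for all $x,x'$. We call $P$ *indecomposable* if it is invertible and the only lumpable partitions preserved by all its symmetries are the two trivial ones.

Almost every stochastic matrix is indecomposable. So is every Potts kernel, which copies the parent with probability $\varrho\in(0,1)$ and otherwise draws uniformly.

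**Theorem 2 (Dichotomy).** *In Model S let $\mathcal X$ be finite and $P$ indecomposable. For Lebesgue almost every $\theta$, and for every likelihood, exactly one of the following holds:*

*(i) $\mathcal J_k\to\mathcal I(\theta)$, and $\mathbb P\big(t_{\rm mix}\le(\log n)^C\big)\to1$ for some $C<\infty$;*

*(ii) $\limsup_k\mathcal J_k<\mathcal I(\theta)$, and $\mathbb P(t_{\rm mix}\ge n^c)\to1$ for some $c>0$.*

**Example 1 (Two states).** Consider the kernel of Section 2.1 with any $\varrho\in(0,1)$. Yu and Polyanskiy (2022, Theorem 1 and Corollary 3) show that the law of the log-likelihood ratio at the root has the same weak limit for all likelihoods with $g(\cdot\mid1)\ne g(\cdot\mid-1)$. This ratio is bounded, so $\mathcal J_k\to\mathcal I(\theta)$. Hence every informative likelihood gives $t_{\rm mix}=n^{o(1)}$ in probability, and for almost every $\varrho$ the mixing time is polylogarithmic.

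**Example 2 (Many states).** Consider a Potts kernel with $b\varrho>1>b\varrho^2$, and choose $\varrho'\in(1/b,\varrho)$. With sufficiently many states, reconstruction is possible at $\varrho'$ (Mossel, 2001), so $\mathcal I(\theta-)>0$. If each leaf is revealed independently with a sufficiently small probability, then $\mathcal J_k\to0$ (Janson and Mossel, 2004). The sampler then needs a power of $n$ sweeps, although a positive fraction of the leaves is known.

## 4 Non-symmetric hierarchical models

### 4.1 Model formulation

**Model NS (Non-symmetric hierarchical model).** Let $T$ have height $k\ge1$ and at most $b\ge2$ children per node. Let $(X_t)_{t\in T}$ be a Markov chain indexed by $T$, with marginals $\nu_t$. Suppose that $X_t$ given $X_{pa(t)}=x$ has a density $p_t(x,\cdot)$ with respect to $\nu_t$, where $\sup p_t\le\kappa\inf p_t$. Any node may carry an observation $Y_t\sim g_t(\cdot\mid X_t)$, and the observations are conditionally independent.

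For a set of nodes $A$, let $E_A$ and $\operatorname{Var}_A$ denote expectation and variance conditional on the coordinates outside $A$. Put
$$D_A(f)=\sum_{t\in A}E\operatorname{Var}_{\{t\}}f,$$
and write $D(f)$ for the sum over all nodes. For a law $\mu$, let $\tau(\mu)$ be the smallest $\tau\ge1$ such that $\operatorname{Var}f\le\tau D(f)$ for all $f\in L^2(\mu)$. This relaxation time controls Sampler GS from both sides.

**Lemma 1.** *For Model NS and every dataset,*
$$\sqrt{\frac{\tau(\pi)}{64(k+1)}}\ \le\ t_{\rm mix}\ \le\ Ck^2\,\tau(\pi),$$
*where $C$ depends only on $(b,\kappa)$.*

### 4.2 Upper bounds

The missing information at distance $\ell\ge1$ is
$$\bar m(\ell)=\max_{t\in T}I\big(X_t;X_{L_\ell(t)}\mid Y_{T_t}\big).$$
It is an average over the data, so it depends only on the model.

**Theorem 3 (Subexponential growth in the height).** *For every $\varepsilon>0$ there are $\eta,c>0$, depending only on $(b,\kappa,\varepsilon)$, with the following property. If Model NS satisfies $\bar m(\ell)\le\eta$ for some $\ell\ge1$, then*
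$$\mathbb P\big(t_{\rm mix}>Ae^{\varepsilon k}\big)\le4b^{k+1}\exp(-e^{ck}),$$
*where $A$ depends only on $(b,\kappa,\varepsilon,\ell)$.*

The threshold $\eta$ does not depend on $\ell$, so no rate of decay is needed. This is essential for Corollary 1, where the decay comes only from convergence of a monotone sequence. The proof shows that atypical nodes lying along a single path cost little. They can cause a large slowdown only by forming a large binary subtree, which is very unlikely.

A second quantity measures the total dependence of a node on its descendants at distance $j$:
$$\bar s(j,\ell)=\max_{t:\,L_\ell(t)\ne\emptyset}\ \sum_{u\in L_j(t)}I\big(X_t;X_u\mid Y_{T_t}\big).$$

**Theorem 4 (Polynomial growth in the height).** *There are $c_0>0$ and $j_0\ge1$ depending only on $(b,\kappa)$, and for each $j\ge j_0$ there are $\eta>0$ and $C<\infty$ depending only on $(b,\kappa,j)$, with the following property. If Model NS satisfies $\bar m(\ell)\le\eta$ and $\bar s(j,\ell)\le c_0$ for some $\ell\ge1$, then*
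$$\mathbb P\big(t_{\rm mix}>Ak^C\big)\le b^{k+1}e^{-(k+1)^2},$$
*where $A$ depends only on $(b,\kappa,j,\ell)$.*

### 4.3 A lower bound

Fix $r\ge1$ and $q\in(0,1)$. Retain each edge of $T$ independently with probability $q$, and let $\mathcal C$ be the set of nodes of $L_r$ that remain connected to the root.

**Theorem 5 (Information that survives thinning slows the sampler).** *Consider Model NS with any dataset. For a function $\varphi$ with values in $[0,1]$, put*
$$V=\mathbb E_{\mathcal C}\operatorname{Var}_\pi\big(E_\pi[\varphi(X_o)\mid X_{\mathcal C}]\big).$$
*Then $\tau(\pi)\ge4(1-q)\,q^{-r}\,V$.*

Restrepo et al. (2014) derive slow mixing from a reconstruction algorithm that is insensitive to each single leaf. Theorem 5 shows that averaging over the thinning always produces such an insensitive estimator.

## 5 Conclusions and future work

For Model S, outside a countable set of values of $\theta$, the scalability of the centred Gibbs sampler is decided by the information missing from the data. Depth alone is not an obstacle when the last layer is observed.

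Several questions remain open. Theorem 1 does not decide all cases in which $\mathcal I$ jumps at $\theta$, and we have not identified the exponents in Theorem 2. We do not know whether the bound of Corollary 1 is polylogarithmic for every kernel. Our constants deteriorate with $b$ and $\kappa$, so very wide hierarchies and unbounded transition densities need other arguments. The same is true of kernels with unknown parameters.

## References

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* 93, 205142.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields* 131.

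Blanca, A., Chen, Z., Štefankovič, D. and Vigoda, E. (2023). The Swendsen–Wang dynamics on trees. *Random Structures Algorithms* 62.

Caputo, P. and Parisi, D. (2021). Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.* 388.

Chen, Z., Galanis, A., Goldberg, L. A., Mifsud, X., Smolarova, P. and Zhang, X. (2026). Fast mixing for low-temperature Potts models via Poisson trees. arXiv:2607.29495.

Ding, J., Lubetzky, E. and Peres, Y. (2010). Mixing time of critical Ising model on trees is polynomial in the height. *Comm. Math. Phys.* 295.

Gelfand, A. E., Sahu, S. K. and Carlin, B. P. (1995). Efficient parametrisations for normal linear mixed models. *Biometrika* 82.

Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32.

Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.

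Martinelli, F., Sinclair, A. and Weitz, D. (2004). Glauber dynamics on trees: boundary conditions and mixing time. *Comm. Math. Phys.* 250.

Méasson, C., Montanari, A. and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory* 54.

Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11.

Mossel, E. and Peres, Y. (2003). Information flow on trees. *Ann. Appl. Probab.* 13.

Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22.

Restrepo, R., Štefankovič, D., Vera, J. C., Vigoda, E. and Yang, L. (2014). Phase transition for Glauber dynamics for independent sets on regular trees. *SIAM J. Discrete Math.* 28.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B* 59.

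Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171.

Sly, A. and Zhang, Y. (2017). The Glauber dynamics of colorings on trees is rapidly mixing throughout the nonreconstruction regime. *Ann. Appl. Probab.* 27.

Tetali, P., Vera, J. C., Vigoda, E. and Yang, L. (2012). Phase transition for the mixing time of the Glauber dynamics for coloring regular trees. *Ann. Appl. Probab.* 22.

Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.

Zanella, G. and Roberts, G. (2017). Multilevel linear models, Gibbs samplers and multigrid decompositions. arXiv:1703.06098.

---

# Supplementary material

## A Remarks on the proofs

We prove the lemmas first, then Theorems 3–5, and finally Theorems 1 and 2. Besides the standard properties of entropy and mutual information, the Efron–Stein inequality and the Hoeffding decomposition, we use two published results.

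*Detectability lemma* (Anshu et al., 2016). Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections, each commuting with all but at most $d$ of the others. If $f'=\Pi_m\cdots\Pi_1f$, then $\sum_i\|f'-\Pi_if'\|^2\le d^2(\|f\|^2-\|f'\|^2)$.

*Kesten–Stigum bound* (Kesten and Stigum, 1966; Mossel and Peres, 2003). Let $\mathcal X$ be finite and let $\lambda_2$ be the second largest modulus of an eigenvalue of $P$. If $b\theta^2\lambda_2^2>1$, then $\mathcal I(\theta)>0$.

A *tree measure* on a subforest $F$ of $T$ is a law
$$\mu(dx)\ \propto\prod_{t\in F}\lambda_t(dx_t)\prod_{(pa(t),t)\in F}p_t(x_{pa(t)},x_t),$$
where the $\lambda_t$ are arbitrary probability measures. This class is closed under conditioning on coordinates. The posterior $\pi$ is the tree measure with $\lambda_t(dx)\propto g_t(Y_t\mid x)\nu_t(dx)$.

Let $\pi_t$ be the tree measure on $T_t$ with these same $\lambda$'s. It is the law of $X_{T_t}$ given $Y_{T_t}$. Put
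$$\tau_t=\tau(\pi_t),\qquad m_t(r)=I_{\pi_t}\big(X_t;X_{L_r(t)}\big)\quad(r\ge1).$$
Both are functions of $Y_{T_t}$, and $\bar m(r)=\max_t\mathbb E\,m_t(r)$. We fix the constants
$$K=\kappa^{2b+2},\qquad C_1=4K\kappa,\qquad C_2=4K^2\kappa^2 .$$
A *tilt of $\mu$ at $t$* is a law proportional to $h(x_t)\mu(dx)$ with $\sup h\le\kappa\inf h$. Three facts follow directly from the product form.

**(F1)** Under $\pi_s$ with $t\in T_s$, the law of $X_{T_t}$ given any set of coordinates outside $T_t$, possibly empty, is a tilt of $\pi_t$ at $t$. Indeed, this holds given the parent, and mixtures of tilts are tilts.

**(F2)** Let $t_1,\dots,t_m\ne o$ have disjoint subtrees. Given all variables outside these subtrees, the data $Y_{T_{t_i}}$ are independent. Each has a density in $[\kappa^{-1},\kappa]$ with respect to its marginal law.

**(F3)** Under a tree measure, the law of $X_t$ given any set of other coordinates has a density in $[K^{-1/2},K^{1/2}]$ with respect to $\lambda_t$.

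## B Proofs of Lemmas

Let $\chi^2(U;W)$ be the $\chi^2$-divergence of the joint law of $(U,W)$ from the product of its marginals. It equals the squared Hilbert–Schmidt norm of the operator $\varphi\mapsto E[\varphi(U)\mid W]-E\varphi(U)$. It therefore bounds the squared maximal correlation, and it is submultiplicative along Markov chains.

**Lemma 2.** *Let $\mu$ be a tree measure and $t\notin A$.*

*(i) If $\mu'$ is a tilt of $\mu$ at $t$, then $I_{\mu'}(X_t;X_A)\le\kappa I_\mu(X_t;X_A)$.*

*(ii) $I(X_t;X_A)\le\chi^2(X_t;X_A)\le2K\,I(X_t;X_A)$, and $I(X_t;X_A)\le\log K$.*

*Proof.* (i) The tilt preserves the law of $X_A$ given $X_t$, and its normalized density $h$ is at most $\kappa$. Hence
$$I_{\mu'}(X_t;X_A)\le E_\mu\big[h(X_t)\,\mathrm{KL}\big(\mu(X_A\in\cdot\mid X_t)\,\|\,\mu(X_A\in\cdot)\big)\big]\le\kappa I_\mu(X_t;X_A).$$
(ii) By (F3), the density $z$ of the joint law with respect to the product of the marginals is at most $K$. On $[0,K]$ we have $(z-1)^2/(2K)\le z\log z-z+1\le(z-1)^2$. ∎

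**Lemma 3.** *A tree measure on a forest of height $h$ has $\tau\le\kappa^{bh}$. Moreover $\tau_t\le\kappa\tau(\pi)$ for every $t$, and for every $j\ge1$ and $u_1\in L_j(t)$,*
$$\tau_t\le\kappa\max\Big\{\tau_{u_1},\ \kappa^{bj},\ \kappa^{bj}\max_{u\in L_j(t)\setminus\{u_1\}}\tau_u\Big\}.\tag{1}$$

*Proof.* Both $\operatorname{Var}f$ and $E\operatorname{Var}_{\{t\}}f$ are infima of mean squared errors. So if $d\mu'/d\mu$ has ratio of supremum to infimum at most $R$, then $\tau(\mu')\le R\tau(\mu)$. In particular, deleting an edge changes $\tau$ by a factor of at most $\kappa$.

For a product of measures, $\tau$ is the maximum over the factors, and a single node has $\tau=1$. Deleting the at most $b$ edges below a root, and repeating within each component, gives the first claim. For (1), first delete the edge above $u_1$, and then apply this procedure $j$ times to $T_t\setminus T_{u_1}$.

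Finally, marginalization does not increase $\tau$, because conditioning on fewer coordinates increases expected conditional variances. By (F1) the marginal of $\pi$ on $T_t$ is a tilt of $\pi_t$, so $\tau_t\le\kappa\tau(\pi)$. ∎

The next lemma is a node-by-node form of the variance decomposition of Martinelli et al. (2004).

**Lemma 4.** *Work under $\pi_t$ and let $f\in L^2(\pi_t)$. For $s\in T_t$ put*
$$v_s=E\operatorname{Var}_{T_s}f,\qquad a_s=E\operatorname{Var}_{T_s}\big(E_{T_s\setminus\{s\}}f\big).$$
*Then, for every $r\ge1$,*
$$v_s\le a_s+\sum_{u\in L_1(s)}v_u,\qquad a_s\le2\kappa^{br}D_{T_s}(f)+C_1m_s(r)\,v_s.\tag{2}$$

*Proof.* The first inequality follows from the law of total variance and the Efron–Stein inequality, since the subtrees of the children of $s$ are independent given $X_s$.

For the second, condition on the coordinates outside $T_s$ and centre $f$. Let $\varphi=E[f\mid X_s]$, and let $B$ consist of the nodes of $T_s$ at distance less than $r$ from $s$. The Markov property gives $E_B\varphi=E[\varphi\mid X_{L_r(s)}]$. By (F1) and Lemma 2,
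$$\|E_B\varphi\|^2\le2K\kappa\,m_s(r)\|\varphi\|^2 .$$
Since $\|\varphi\|^2=\langle\varphi,f-E_Bf\rangle+\langle E_B\varphi,f\rangle$, the Cauchy–Schwarz inequality yields
$$\|\varphi\|^2\le2\|f-E_Bf\|^2+C_1m_s(r)\|f\|^2 .$$
By Lemma 3, $\|f-E_Bf\|^2\le\kappa^{br}D_B(f)$. Average over the conditioning. ∎

**Lemma 5.** *Let $j,r\ge1$. With sums running over $L_{j+1}(t)$ in a fixed order,*
$$m_t(r+j+1)\le\sum_uW_u\,m_u(r)+C_2\sum_{u<u'}m_u(r)\,m_{u'}(r).\tag{3}$$
*Here $W_u\ge0$ is a function of $Y_{T_t\setminus T_u}$ satisfying*
$$W_u\le2KC_2(1-\kappa^{-1})^j,\qquad \sum_u\mathbb EW_u\le b\kappa C_2\sum_{s\in L_j(t)}I(X_t;X_s\mid Y_{T_t}).\tag{4}$$

*Proof.* Work under $\pi_t$ and write $Z_u=X_{L_r(u)}$. The chain rule gives
$$m_t(r+j+1)=\sum_uI(X_t;Z_u\mid Z_{<u}).$$
Given $Z_{<u}$, the variables $X_t,X_u,Z_u$ form a Markov chain. Submultiplicativity of $\chi^2$, Lemma 2 and (F1) give
$$I(X_t;Z_u\mid Z_{<u})\le4K^2\kappa\,m_u(r)\,I(X_t;X_u\mid Z_{<u}).$$
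By the chain rule again,
$$I(X_t;X_u\mid Z_{<u})\le I(X_t;X_u)+I(X_t,X_u;Z_{<u}).$$
The $Z_{u'}$ are outputs of independent channels with inputs $X_{u'}$. Therefore
$$I(X_t,X_u;Z_{<u})\le\sum_{u'<u}I(X_{u'};Z_{u'})\le\kappa\sum_{u'<u}m_{u'}(r).\tag{5}$$

Let $w_u$ be the value of $I(X_t;X_{pa(u)})$ under the tree measure on $T_t\setminus T_u$ with the same $\lambda$'s. This measure and the marginal of $\pi_t$ are tilts of each other at $pa(u)$. Hence
$$I(X_t;X_u)\le I(X_t;X_{pa(u)})\le\kappa w_u\le\kappa^2I(X_t;X_{pa(u)}).$$
Setting $W_u=C_2w_u$ proves (3) and the second part of (4).

Under any tree measure, the law of a node given its parent dominates $\kappa^{-1}$ times a fixed probability measure. So the law of $X_{pa(u)}$ given $X_t$ is within $(1-\kappa^{-1})^j$ of its marginal in total variation. By (F3), the corresponding $\chi^2$-divergence, and hence $w_u$, is at most $2K(1-\kappa^{-1})^j$. ∎

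### Proof of Lemma 1

*Lower bound.* As an operator on $L^2(\pi)$, $\Gamma$ is a product of the orthogonal projections $E_{L_d}$. Telescoping and the Efron–Stein inequality give
$$\|f-\Gamma^Nf\|\le N\sum_{d=0}^k\|f-E_{L_d}f\|\le N\sqrt{(k+1)D(f)}.$$
For $N=4t_{\rm mix}$, the operator $\Gamma^N-\pi$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation its norm on $L^2$ is at most $1/2$. So for centred $f$ the left side above is at least $\|f\|/2$, which proves the bound.

*Upper bound.* We establish a factorization of entropy over even and odd levels, following the approach of Caputo and Parisi (2021) and Blanca et al. (2023). Let ${\rm ev}$ and ${\rm od}$ denote the nodes of even and odd depth in the tree under consideration, with depth measured in $T$.

*Step 1: variance.* Let $\mu$ be a tilt of $\pi_t$ at $t$. By Lemma 3 and its proof, $\tau(\mu)\le\kappa^2\tau(\pi)$. Put $B=(b+1)^2\kappa^2\tau(\pi)$. The projections $E_{\{s\}}$ at non-adjacent nodes commute. For centred $f$ and $f'=E_{\rm ev}E_{\rm od}f$, the detectability lemma therefore gives
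$$\|f'\|^2\le\tau(\mu)D(f')\le B\big(\|f\|^2-\|f'\|^2\big).$$
On centred functions it follows that
$$\|E_{\rm ev}+E_{\rm od}\|\le1+\|E_{\rm ev}E_{\rm od}\|\le1+\sqrt{B/(1+B)}\le2-\frac1{4B}.$$
Equivalently,
$$\operatorname{Var}f\le4B\big(E\operatorname{Var}_{\rm ev}f+E\operatorname{Var}_{\rm od}f\big).\tag{6}$$

*Step 2: entropy of the top node.* Let $f\mu$ be a probability measure with finite relative entropy. Let $H(A)$ be the relative entropy of its marginal on $A$ with respect to the marginal of $\mu$, and put
$$R=2H(T_t)-H({\rm ev})-H({\rm od}).$$
Thus $R$ is the sum of the expected conditional entropies of $f$ on the two blocks. Let $F$ be the density of the marginal of $X_t$ under $f\mu$ with respect to that under $\mu$. The elementary inequality $\operatorname{Var}\sqrt f\le\operatorname{Ent}f$, applied conditionally, and (6) give
$$E(\sqrt F-1)^2\le E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f\le8BR.$$
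Let $G$ be the corresponding density after $X_t$ has been redrawn from its full conditional under $\mu$. Then $G\le K$ by (F3). By data processing,
$$E\big[F\log(F/G)-F+G\big]\le H(T_t)-H(T_t\setminus\{t\})\le R,$$
and the integrand is non-negative. We also have the pointwise bounds
$$F\log F-F+1\le\begin{cases}(eK+1)^2(\sqrt F-1)^2,&F\le e^2K^2,\\ 2\big(F\log(F/G)-F+G\big),&F>e^2K^2.\end{cases}$$
Hence $H(\{t\})\le\Lambda R$, where $\Lambda=8(eK+1)^2B+2$. That is,
$$H(\{t\})+\Lambda H({\rm ev})+\Lambda H({\rm od})\le2\Lambda H(T_t).\tag{7}$$

*Step 3: all levels.* Inequality (7) extends to a product of such measures $\mu$, with $\{t\}$ replaced by the set of their top nodes. To see this, order the factors and apply (7) to the conditional law of each factor given all earlier ones. By the chain rule, the right sides add up to $2\Lambda$ times the total relative entropy. By convexity, each of the three sums on the left is at least the relative entropy of the corresponding joint marginal.

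Now define $H$ relative to $\pi$, and let $U=L_0\cup\dots\cup L_{d-1}$. Given $X_U$, the measure $\pi$ is a product of the above kind. Averaging over $X_U$ gives
$$H(U\cup L_d)-H(U)\le\Lambda\big[2H(T)-H(U\cup{\rm ev})-H(U\cup{\rm od})\big].$$
Since $H$ is monotone in the set, summing over $d$ yields
$$H(T)\le(k+1)\Lambda\big[2H(T)-H({\rm ev})-H({\rm od})\big].\tag{8}$$
Just after an update of the even nodes we have $H(T)=H({\rm od})$. The following update of the odd nodes lowers the relative entropy to $H({\rm ev})$. So when the two blocks are updated alternately, (8) shows that every update after the first contracts relative entropy by the factor $1-1/((k+1)\Lambda)$.

*Step 4: sweeps.* By (F3), one sweep from any state produces a law of relative entropy at most $|T|\log K\le b^{k+1}\log K$. Consider $N$ further sweeps, numbered $s=0,\dots,N-1$, and assign time $2s+d$ to the update of level $d$ in sweep $s$. Sorting the updates by time preserves the order of updates at equal or adjacent levels. All other pairs commute, so the overall kernel is unchanged.

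At each time from $k$ to $2N-2$, all levels of one parity are updated. No update increases relative entropy, so its final value is at most
$$\Big(1-\frac1{(k+1)\Lambda}\Big)^{2N-k-2}b^{k+1}\log K .$$
Pinsker's inequality now gives $t_{\rm mix}\le Ck^2\tau(\pi)$. ∎

## C Proofs for non-symmetric models

### Proof of Theorem 3

Choose $j$ with $\log(3\kappa)/j\le\varepsilon/4$, and put $N=b^j$ and $M=\kappa^{bj}$. Choose $\delta\in(0,1]$ with $2\delta\log M\le\varepsilon/4$. Define $\eta$ by
$$2\kappa C_1N\eta\,(4N)^{2/\delta}=e^{-1}.\tag{9}$$
The *coarse tree* consists of the nodes whose depth is a multiple of $j$, and the coarse children of $t$ are the nodes of $L_j(t)$. Call a coarse node $t$ *bad* if
$$C_1\sum_{d<j}\ \sum_{s\in L_d(t)}m_s(\ell)>\tfrac12,$$
and *good* otherwise. This event depends only on $Y_{T_t}$. By Markov's inequality its probability is at most $2C_1N\eta$.

*Step 1: good nodes.* Iterating the first part of (2) under $\pi_t$ gives
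$$\operatorname{Var}f\le\sum_{d<j}\sum_{s\in L_d(t)}a_s+\sum_{u\in L_j(t)}v_u .$$
We have $v_s\le\operatorname{Var}f$, and $v_u\le\kappa\tau_uD_{T_u}(f)$ by (F1). Insert the second part of (2) with $r=\ell$. If $t$ is good, the terms containing $m_s(\ell)$ add up to at most $\frac12\operatorname{Var}f$. Hence
$$\tau_t\le4j\kappa^{b\ell}+2\kappa\max_{u\in L_j(t)}\tau_u.\tag{10}$$

*Step 2: a deterministic bound.* A *skeleton of order $S$* is a family of bad nodes $t_w$, indexed by the binary words of length less than $S$, such that $t_{w0}$ and $t_{w1}$ lie in the subtrees of two different coarse children of $t_w$. Let $S_t\ge0$ be the largest order of a skeleton in $T_t$. This is a variant of the Horton–Strahler number.

Let $h_t$ be the height of $t$ in the coarse tree, and let $A_0=\max\{4j\kappa^{b\ell},M\}$. We claim that
$$\tau_t\le A_0(3\kappa)^{h_t}M^{S_t}.\tag{11}$$
For $h_t=0$ this follows from Lemma 3. At a good node the induction step follows from (10), because $S_u\le S_t$ for all coarse children $u$. At a bad node, let $u_1$ be a coarse child with the largest $S_u$. Every other coarse child $u$ has $S_u\le S_t-1$, since $t$ joins skeletons of order $S_u$ in $T_u$ and $T_{u_1}$. The induction step then follows from (1).

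*Step 3: large skeletons are unlikely.* Put $s=\lceil\delta k\rceil$ and suppose that $S_o\ge2s+1$. Generation $i$ of a skeleton consists of the $2^i$ nodes with words of length $i$. Let $d_i$ be their average coarse depth, so that $0\le d_0\le\dots\le d_{2s}\le k$.

The coarse paths from generation $0$ to generation $i$ form a subtree whose $2^i$ leaves are all bad. Its number of edges is
$$e_i=\sum_{l=1}^i2^l(d_l-d_{l-1}).$$
Consequently $\sum_{i=1}^{2s}2^{-i}e_i\le2k$, and some $i\in\{s+1,\dots,2s\}$ satisfies $e_i\le(2/\delta)2^i$.

By depth-first encoding, at most $(4N)^m$ coarse subtrees have a given top node and $m$ edges. By (F2), the $2^i$ leaves of a given subtree are all bad with probability at most $(2\kappa C_1N\eta)^{2^i}$. A union bound and (9) give
$$\mathbb P(S_o\ge2s+1)\le b^{k+1}\sum_{i>s}2\exp(-2^i)\le4b^{k+1}\exp(-2^{\delta k}).$$
Outside this event, (11) gives $\tau(\pi)\le A_0M^2e^{\varepsilon k/2}$. Lemma 1 completes the proof. ∎

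### Proof of Theorem 4

We show that $m_t(r)$ is small at every node for some $r$ of order $\log k$. The idea that a large value can persist only through two large descendants appears in Sly and Zhang (2017), in the case without data.

Set $c_0=1/(12b\kappa^2C_2)$. Choose $j_0$ so that (4) gives $W_u\le1/4$ for all $j\ge j_0$. For such $j$ put
$$N=b^{j+1},\qquad R=N+C_2KN^2,\qquad\alpha=\frac{\log2}{\log(2R)},\qquad\psi(x)=x\exp(x^\alpha).$$
Define
$$r_i=\ell+i(j+1),\qquad\Phi_i=\max_t\mathbb E\,\psi\big(2^im_t(r_i)\big).$$

*Step 1: a pointwise inequality.* Fix $t$ and $i$. Write $z=2^{i+1}m_t(r_{i+1})$, and $z_u=2^im_u(r_i)$ for $u\in L_{j+1}(t)$. Let $z_1\ge z_2$ be the two largest $z_u$, with missing values set to zero, and let $W_1$ be the weight attached to $z_1$. Since $z_1\le2^iK$, inequality (3) gives
$$z\le2\sum_uW_uz_u+C_2N^22^{-i}z_1z_2\le2W_1z_1+Rz_2.\tag{12}$$
We claim that
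$$\psi(z)\le6\sum_uW_u\psi(z_u)+4R^2\psi(z_1)\psi(z_2).\tag{13}$$
If $z\le1$, this follows from $\psi(z)\le ez$, the first bound in (12), and $x\le\psi(x)$.

If $z>1$, the second bound in (12) gives $2Rz_1\ge1$ and
$$\psi(z)\le\psi(4W_1z_1)+\psi(2Rz_2).$$
The first term is at most $4W_1\psi(z_1)$, because $4W_1\le1$. The second equals $2Rz_2\exp(2z_2^\alpha)$, which is at most $4R^2\psi(z_1)\psi(z_2)$. This proves (13).

*Step 2: expectations.* If $L_\ell(t)$ is empty then $z=0$. Otherwise the assumption on $\bar s(j,\ell)$ applies to $t$. Bound $\psi(z_1)\psi(z_2)$ by $\sum_{u<u'}\psi(z_u)\psi(z_{u'})$, and take expectations in (13) using (F2) and (4). This gives
$$\Phi_{i+1}\le\tfrac12\Phi_i+2\kappa^2R^2N^2\Phi_i^2 .$$
Since $m_t(\ell)\le K$, we have $\Phi_0\le e^K\eta$. Take $\eta=e^{-K}(2\kappa RN)^{-2}$. By induction, $\Phi_i\le(2\kappa RN)^{-2}\le1$ for all $i$.

*Step 3: relaxation time.* Let $x=(k+1)^{2/\alpha}$, and let $i$ be the least integer with $2^i\ge2C_1(k+1)x$. Then $r_i=\ell+O(\log(k+1))$. By Markov's inequality and a union bound, with probability at least $1-b^{k+1}e^{-(k+1)^2}$ every node satisfies $2^im_s(r_i)\le x$. On this event $C_1m_s(r_i)\le1/(2(k+1))$ for all $s$.

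Apply Lemma 4 under $\pi$. Iterating its first inequality gives $v_s\le\sum_{u\in T_s}a_u$, and hence $\sum_sv_s\le(k+1)\sum_sa_s$. Summing its second inequality gives
$$\sum_sa_s\le2(k+1)\kappa^{br_i}D(f)+\tfrac12\sum_sa_s .$$
Since $\operatorname{Var}f=v_o\le\sum_sa_s$, we obtain $\tau(\pi)\le4(k+1)\kappa^{br_i}$. Lemma 1 completes the proof. ∎

### Proof of Theorem 5

The argument is in the spirit of the revealment bound of Schramm and Steif (2010). We may assume $V>0$. Put
$$f_{\mathcal C}=E_\pi[\varphi(X_o)\mid X_{\mathcal C}],\qquad f=\mathbb E_{\mathcal C}f_{\mathcal C}.$$
Then $\operatorname{Cov}(f,\varphi(X_o))=V$ and $\operatorname{Var}\varphi(X_o)\le1/4$. Hence $\operatorname{Var}f\ge4V^2$.

Given all other levels, the coordinates in $L_r$ are independent. Let $f^S$ and $f_{\mathcal C}^S$, for $S\subseteq L_r$, be the components of the corresponding Hoeffding decompositions. Since $f_{\mathcal C}^S=0$ unless $S\subseteq\mathcal C$, the Cauchy–Schwarz inequality gives
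$$\|f^S\|^2\le\mathbb P(S\subseteq\mathcal C)\ \mathbb E_{\mathcal C}\|f^S_{\mathcal C}\|^2 .$$
The paths from the root to a non-empty set $S$ contain at least $r-1+|S|$ edges. Also $|S|q^{|S|-1}\le1/(1-q)$. As $f$ depends only on $X_{L_r}$, we conclude that
$$D(f)=\sum_S|S|\,\|f^S\|^2\le\frac{q^r}{1-q}\ \mathbb E_{\mathcal C}\sum_{S\ne\emptyset}\|f^S_{\mathcal C}\|^2\le\frac{q^rV}{1-q}.$$
The result follows from $\tau(\pi)\ge\operatorname{Var}f/D(f)$. ∎

## D Proofs for symmetric models

Model S is a case of Model NS with the same $\kappa$. Since $P_{q\theta}=qP_\theta+(1-q)\nu$, we can generate the chain with kernel $P_{q\theta}$ by thinning the tree as in Section 4.3. We use $P_\theta$ on retained edges and a fresh draw from $\nu$ on the others. Given the thinning, the variables not connected to the root are independent of those that are. Therefore
$$\mathcal I_r(q\theta)\le\mathbb E_{\mathcal C}\,I(X_o;X_{\mathcal C})\le\mathcal I_r(\theta),\tag{14}$$
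where the middle term is computed under $P_\theta$. In particular $\mathcal I$ is non-decreasing.

### Proof of Theorem 1

(a) If $T_t$ has height $h\ge\ell$, then $X_t$, $X_{L_\ell(t)}$ and $Y_{T_t}$ form a Markov chain. Thus $I(X_t;X_{L_\ell(t)}\mid Y_{T_t})=\mathcal I_\ell(\theta)-\mathcal J_h$. If $h<\ell$ this information is zero. It follows that
$$\bar m(\ell)\le\mathcal I_\ell(\theta)-\inf_{h\ge\ell}\mathcal J_h.\tag{15}$$
The right side does not depend on $k$ and tends to zero as $\ell\to\infty$. So Theorem 3 applies for every $\varepsilon>0$.

(b) Choose $q<1$ and $\gamma>0$ such that $\mathcal J_h\le\mathcal I(q\theta)-2\gamma$ for all large $h$. In the second case of (b), require this along a subsequence. Fix such an $h$, and consider the model of height $h$ with $r=h$.

The information $I(X_o;X_{L_1})$ is finite and is the supremum of its values over finite partitions of $\mathcal X$. So there is a function $U$ of $X_o$, not depending on $h$, with $I(X_o;X_{L_1}\mid U)\le\gamma$. We may take $U$ to have finitely many values, each of positive probability. By data processing, $I(X_o;X_{\mathcal C}\mid U)\le\gamma$. Hence
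$$I(U;X_{\mathcal C}\mid Y)\ge I(U;X_{\mathcal C})-I(U;Y)\ge I(X_o;X_{\mathcal C})-\gamma-\mathcal J_h .$$
By (14), the average of the left side over $\mathcal C$ is at least $\gamma$.

Let $V_a$ be the quantity in Theorem 5 for $\varphi=\mathbf 1\{U=a\}$. The root carries no observation, so (F3) gives $\pi(U=a)\ge K^{-1/2}\nu(U=a)$. Bounding information by $\chi^2$-divergence yields
$$\gamma\le\mathbb E\sum_a\frac{V_a}{\pi(U=a)}\le K^{1/2}\sum_a\frac{\mathbb EV_a}{\nu(U=a)} .$$
Since $V_a\le1/4$, Theorem 5 provides a constant $c_1>0$, independent of $h$, such that
$$\mathbb P\big(\tau(\pi)\ge c_1q^{-h}\big)\ge c_1 .$$

Now take a tree of height $k$ with $\lfloor k/2\rfloor=h$. It contains $b^{k-h}$ disjoint subtrees of height $h$. By (F2), one of them has $\tau_t\ge c_1q^{-h}$, except with probability at most $(1-c_1/\kappa)^{b^{k-h}}$. Lemmas 3 and 1 then give
$$t_{\rm mix}^2\ge\frac{c_1q^{-h}}{64\kappa(k+1)},$$
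which proves (b).

For the last assertion, the monotone function $\mathcal I$ has at most countably many discontinuities. We always have $\limsup_k\mathcal J_k\le\mathcal I(\theta)$. So at a continuity point, failure of $\mathcal J_k\to\mathcal I(\theta)$ means that $\liminf_k\mathcal J_k<\mathcal I(\theta-)$. ∎

### Proof of Theorem 2

Work on the infinite $b$-ary tree. For $u\in L_j$ put
$$\sigma_j=\limsup_{r\to\infty}\ b^j\,I(X_o;X_u\mid X_{L_r}).$$
The first step of the next proof differentiates an information with respect to an erasure probability, as in the area theorems of coding theory (Méasson et al., 2008).

**Lemma 6.** *Let $\mathcal X$ be finite and $P$ indecomposable. If $\mathcal I$ has a finite derivative at $\theta\in(0,1)$ and $b\theta^2\lambda_2^2\ne1$, then $\sigma_j\to0$.*

*Proof. Step 1: the information lost by deleting one edge.* For $u\in L_i$ let
$$\Delta_i=\lim_{r\to\infty}\big[I(X_o;X_{L_r})-I(X_o;X_{L_r\setminus T_u})\big].$$
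Both terms are eventually non-increasing in $r$, so the limit exists.

Thin only the edges of the first $j$ levels. Let $G(q)$ be the limit, as $r\to\infty$, of the expected information between $X_o$ and the part of $L_r$ connected to the root. Then $G$ is a polynomial and $G(1)=\mathcal I(\theta)$. By (14) and data processing, $G(q)\ge\mathcal I(q\theta)$. Its derivative at $1$ is the sum of the losses caused by deleting a single edge. Hence
$$\sum_{i=1}^jb^i\Delta_i=G'(1)\le\theta\,\mathcal I'(\theta).$$
This holds for every $j$, so $b^j\Delta_j\to0$.

*Step 2: deep levels detect all directions or none.* Let $\mathcal T=\bigcap_r\sigma(X_{L_{r'}}:r'\ge r)$. Let $\mathcal V$ be the vector space of functions $x\mapsto E[F\mid X_o=x]$ with $F$ bounded and $\mathcal T$-measurable. It contains the constants.

Apply two such variables $F,F'$ to the subtrees of two different children of the root, and multiply them. This shows that
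$$(P_\theta\varphi)(P_\theta\varphi')\in\mathcal V\qquad\text{for all }\varphi,\varphi'\in\mathcal V .$$
Taking $\varphi'=1$ gives $P_\theta\mathcal V\subseteq\mathcal V$. The matrix $P_\theta$ fixes constants and equals $\theta P$ on centred functions, so it is invertible and $P_\theta\mathcal V=\mathcal V$.

Thus $\mathcal V$ is an algebra, and so it consists of the functions that are constant on the cells of some partition. This partition is lumpable for $P$ and is preserved by the symmetries of $P$. By indecomposability, $\mathcal V$ consists either of the constants or of all functions.

Let $Q_r$ be the channel from $X_o$ to $X_{L_r}$, and let $\xi$ be a signed measure of total mass zero. Invertibility of $P$ implies that $\nu$ has full support. By reverse martingale convergence,
$$\|\xi Q_r\|_1=E\big|E[(\xi/\nu)(X_o)\mid X_{L_r}]\big|\ \downarrow\ E\big|E[(\xi/\nu)(X_o)\mid\mathcal T]\big| .\tag{16}$$
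The limit is a seminorm in $\xi$, and it vanishes exactly when $\xi$ annihilates $\mathcal V$.

*Step 3: $\mathcal V$ consists of the constants.* Then (16) gives $\mathcal I(\theta)=0$. The Kesten–Stigum bound and our assumption imply $b\theta^2\lambda_2^2<1$. Arguing as in (5),
$$I(X_o;X_u\mid X_{L_r})\le I(X_o;X_u)+b^j\,\mathcal I_{r-j}(\theta).$$
Hence $\sigma_j\le b^j\chi^2(X_o;X_u)$. Here $\chi^2(X_o;X_u)$ is the squared Hilbert–Schmidt norm of $P_\theta^j$ on centred functions. The spectral radius formula gives $\sigma_j\to0$.

*Step 4: $\mathcal V$ consists of all functions.* The limit in (16) is now a norm on a finite-dimensional space. So $\|\xi Q_r\|_1\ge c\|\xi\|_1$ for some $c>0$, all $r$, and all $\xi$ of mass zero.

For $r>j$ put $Z=X_{L_r\cap T_u}$ and $Z'=X_{L_r\setminus T_u}$. Let
$$\xi=\mathcal L(X_u\mid X_o,Z')-\mathcal L(X_u\mid Z').$$
The law $\mathcal L(X_u\mid Z')$ gives each state probability at least $p_*$, the smallest entry of $P_\theta$, which is positive. Pinsker's inequality and the bound of relative entropy by $\chi^2$-divergence give
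$$I(X_o;Z\mid Z')\ge\tfrac12E\|\xi Q_{r-j}\|_1^2\ge\tfrac{c^2}2E\|\xi\|_1^2\ge\tfrac{c^2p_*}2\,I(X_o;X_u\mid Z').$$
Moreover,
$$I(X_o;X_u\mid Z,Z')\le I(X_o;X_u,Z\mid Z')=I(X_o;X_u\mid Z').$$
Since $I(X_o;Z\mid Z')\to\Delta_j$, we obtain $\sigma_j\le2b^j\Delta_j/(c^2p_*)$. This tends to zero by Step 1. ∎

*Proof of Theorem 2.* By Lebesgue's theorem on monotone functions, Lemma 6 applies to almost every $\theta$. Fix such a $\theta$ and any likelihood. Choose $j\ge j_0$ with $\sigma_j\le c_0/4$, where $j_0$ and $c_0$ are as in the proof of Theorem 4.

In the model of height $h$, put
$$d_h=\mathcal I_h(\theta)-\mathcal J_h=\mathbb E\,m_o(h),\qquad s_h=\sum_{u\in L_j}I(X_o;X_u\mid Y).$$
For $h>j$, the chain rule gives
$$I(X_o;X_u\mid Y)\le I(X_o;X_u,X_{L_h}\mid Y)=d_h+I(X_o;X_u\mid X_{L_h}).$$
So for all sufficiently large $h$,
$$s_h\le c_0/2+b^jd_h.\tag{17}$$

We next show that either $d_h\to0$ or $\liminf_hd_h>0$. The argument for (5), applied to the children of the root, gives $d_{h+1}\le\kappa b\,d_h$. Taking expectations in (3), and using (F2) and (4), gives
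$$d_{h+j+1}\le b\kappa^2C_2\,s_{h+j+1}\,d_h+\kappa^2C_2b^{2j+2}d_h^2 .$$
Suppose that $h$ is large and that $d_h$ is below a sufficiently small constant. Then (17) and the one-step bound give $s_{h+j+1}\le c_0$. Since $b\kappa^2C_2c_0=1/12$, we get $d_{h+j+1}\le d_h/2$. Iterating, and using the one-step bound for intermediate heights, shows that $\liminf_hd_h=0$ implies $d_h\to0$.

If $d_h\to0$, then $\mathcal J_k\to\mathcal I(\theta)$. By (15) and (17), both assumptions of Theorem 4 hold for some $\ell$ independent of $k$. Since $k=\log_bn$, this gives (i).

Otherwise $\limsup_k\mathcal J_k<\mathcal I(\theta)=\mathcal I(\theta-)$, and Theorem 1(b) gives (ii). ∎
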